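# Sharp Error Bounds for Computing a Single-Input LTI Reach Set from an Integrator Reach Set on Horizons Linear in the Dimension

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how accurately the reach set of a controllable single-input linear time invariant (LTI) system with bounded input can be represented by a linear image of an integrator reach set of the same order. Both the linear map and the integrator's time-varying input range are free. Suppose the system has $n$ states and eigenvalues of modulus at most $r$, and the horizon $t$ satisfies $rt\le cn$ for a small absolute constant $c$. For all large $n$, we show that the worst-case relative error of the best representation is of order $(rt)^3/n^4$. The obstruction is the third central moment of the eigenvalues. We also show that the restriction on the horizon is necessary up to the constant.

## I. Introduction

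Integrator reach sets are among the few whose boundary and volume are known in closed form [1], [2]. Haddad, Khodary and Halder [3] extended the boundary formula to time-varying input ranges. They also asserted that the reach set of a controllable single-input LTI system with distinct eigenvalues is a linear image of such a set. Their argument gives an inclusion, but equality can fail (Example 1).

In this study, we ask how close *any* input range and *any* linear map can come. The closest quantitative result we know is due to Goncharova and Ovseevich [4]. For a fixed system, it gives relative error $O(t)$ as $t\to0$, using a constant range. We know of no published lower bound for this problem.

#### Specific Contributions

Let $\epsilon$ be the least relative error, defined in (2), and let $\kappa$ be the third central moment of the eigenvalues. The letters $c,C,n_0$ denote positive absolute constants.

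- For $n\ge3$ and $rt\le cn$, we show (Sec. III) that
$$\epsilon\le C|\kappa|t^3/n^4+C(rt)^4/n^5 .$$
Thus the error is $O(1/n)$ even when the horizon spans a number of oscillations proportional to $n$.

- For $n\ge n_0$ and $rt\le cn$, we prove (Sec. IV) the lower bound
$$\epsilon\ge c|\kappa|t^3/n^4-C(rt)^4/n^5 .$$
It covers all integrable ranges and all linear maps. In this regime the worst-case error is therefore of order $(rt)^3/n^4$.

- For even $n\ge n_0$, we give (Sec. V) systems with $rt\le4\pi n$ and $1+\epsilon\ge c\sqrt n/\log n$.

#### Notations and Preliminaries

The constants $c,C$ may change between occurrences, and $O(\cdot)$ hides only absolute constants. We write $\mathcal P_k$ for the real polynomials of degree at most $k$, $\phi[x,y]:=(\phi(x)-\phi(y))/(x-y)$, and $\iota:=\sqrt{-1}$.

Let $\mathcal Z_t\subset\mathbb R^n$ be the reach set at time $t$ of a controllable system $\dot{\boldsymbol z}=\boldsymbol{Az}+\boldsymbol bv$, with $\boldsymbol z(0)=\boldsymbol 0$ and measurable $|v|\le1$. Other initial states and input intervals only translate and scale this set. Let $\mathcal X_t^\mu$ be the reach set from the origin of the $n$th order integrator with $|u(s)|\le\mu(s)$, where $\mu\ge0$ is integrable. The support functions are
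$$h_{\mathcal Z_t}(\boldsymbol y)=\int_0^t|\langle\boldsymbol y,e^{s\boldsymbol A}\boldsymbol b\rangle|\,ds,\qquad h_{\mathcal X_t^\mu}(\boldsymbol y)=\int_0^t\mu(s)|\langle\boldsymbol y,\boldsymbol\xi(t-s)\rangle|\,ds,\tag{1}$$
where $\boldsymbol\xi(s):=(s^{n-1}/(n-1)!,\dots,s,1)^\top$. Define
$$\epsilon(\boldsymbol A,t):=\inf\{\eta\ge0\mid \mathcal Z_t\subseteq\boldsymbol N\mathcal X_t^\mu\subseteq(1+\eta)\mathcal Z_t\ \text{ for some }\mu\text{ and }\boldsymbol N\in\mathbb R^{n\times n}\}.\tag{2}$$
This does not depend on $\boldsymbol b$, since controllable pairs with the same $\boldsymbol A$ are linearly equivalent. By central symmetry, allowing translations or asymmetric ranges does not change it.

Let $\lambda_1,\dots,\lambda_n$ be the eigenvalues of $\boldsymbol A$, let $\bar\lambda$ be their mean, and let $r>0$ bound their moduli. For $n\ge3$, put
$$\kappa:=\frac1n\sum_j(\lambda_j-\bar\lambda)^3,\quad \sigma:=\frac{rt}{2n},\quad \delta:=\frac{\kappa t^3}{12(n^2-1)(n^2-4)},\quad \varrho:=\frac{\sigma^4}{n}.\tag{3}$$
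Since $|\kappa|\le8r^3$, we have $\delta=O(\sigma^3/n)$. From Sec. II-B through Sec. IV, we assume that $n\ge3$ and that $\sigma$ is at most a sufficiently small absolute constant.

## II. A Normal Form for the LTI Reach Set

### A. Main Idea

The construction in [3] absorbs a state feedback into the input and bounds the new input separately at each time. This discards the dependence between its values at different times.

**Example 1.** For $\dot z=-z+v$, the new input $u=-z+v$ has range $|u(s)|\le2-e^{-s}$. The resulting integrator reach set has half-width $2t-1+e^{-t}$, whereas $\mathcal Z_t$ has half-width $1-e^{-t}$.

We instead compare the two norms in (1) directly, in three steps:

**step 1:** change the time variable so that $h_{\mathcal Z_t}$ becomes a weighted $L_1$ norm of slightly perturbed polynomials.

**step 2:** drop the perturbation and take the weight as the input range.

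**step 3:** show that no other choice removes the perturbation, using quadratic identities that every integrator satisfies.

### B. The Switching Determinant

Put $x:=r(s-t/2)/n\in[-\sigma,\sigma]$ and $\alpha_j:=\lambda_j/r$. Let $\mathcal E$ be the real solution space of $\prod_j(d/dx-n\alpha_j)f=0$. By controllability, $\boldsymbol y\mapsto f:=\frac nr\langle\boldsymbol y,e^{s\boldsymbol A}\boldsymbol b\rangle$ is a bijection onto $\mathcal E$, and $h_{\mathcal Z_t}(\boldsymbol y)=\int_{-\sigma}^\sigma|f|\,dx$.

For a basis $f_1,\dots,f_n$ of $\mathcal E$, consider the entire symmetric function
$$D(x_1,\dots,x_n):=\frac{\det[f_i(x_j)]}{\prod_{i<j}(x_j-x_i)},$$
normalized by $D(\boldsymbol 0)=1$. The Harish-Chandra–Itzykson–Zuber formula and its expansion in Schur polynomials [5], [6, Sec. 2] state that
$$D=\int_{\mathrm U(n)}e^{n\operatorname{tr}(\operatorname{diag}(\alpha)U\operatorname{diag}(x)U^*)}dU=\sum_\nu\frac{s_\nu(n\alpha)s_\nu(x)}{\prod_{(i,j)\in\nu}(n+j-i)}.\tag{4}$$
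Here $dU$ is the Haar probability measure, and $\nu$ runs over partitions with at most $n$ rows.

The next lemma is due to Novak [6, Thm. 1.2]. For completeness, we give a short proof using the Lax equations of the Toda hierarchy [7].

**Lemma 1.** *There is an absolute $R\in(0,1)$ such that $D\ne0$ whenever all $|x_j|\le R$.*

*Proof.* Let $z_0>0$ be small and $R:=z_0^2$. If $D=0$ at such a point, a nonzero complex solution vanishes at all $x_j$, with multiplicity. Rescaling gives $f\neq0$ that solves $\prod_j(d/dx-nz_0\alpha_j)f=0$ and vanishes at $n$ points $z_0\beta_j$ with $|\beta_j|\le1$.

Equip power series in $x$ with the $\ell_1$ norm of their coefficients. Let $\Pi$ be truncation to degree below $n$, and set
$$Vx^k:=\tfrac n{k+1}x^{k+1},\qquad Sx^k:=x^{k-1},\qquad S1:=0,$$
$$\mathsf A(z):=\prod_j(1-z\alpha_jV),\qquad\mathsf B(z):=\prod_j(1-z\beta_jS).$$
Since $\|V^m\|\le n^m/m!\le e^n$, the operators $\mathsf A^{\pm1},\mathsf B^{\pm1}$ have norm at most $6^n$ for $|z|\le1/2$. The differential equation gives $\mathsf A(z_0)f\in\operatorname{ran}\Pi$. The zeros give $\mathsf B(z_0)^{-1}f=x^nf/\prod_j(x-z_0\beta_j)\in\ker\Pi$.

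We first work with formal series in $z$ whose $d$th coefficient, denoted by a subscript $d$, is a matrix of bandwidth at most $d$. For a matrix $M$, let $M_+$ be its strictly degree-raising part and $M_-:=M-M_+$. Solving order by order, factor $\mathsf B^{-1}\mathsf A^{-1}=\mathsf{LU}$ with $\mathsf L_0=\mathsf U_0=1$, $\mathsf L_-=1$ and $\mathsf U_+=0$. Put $Y:=\mathsf A^{-1}\mathsf U^{-1}=\mathsf{BL}$ and $\mathsf P:=Y\Pi Y^{-1}$. As $\mathsf U$ preserves $\operatorname{ran}\Pi$ and $\mathsf L^{-1}$ preserves $\ker\Pi$,
$$(1-\mathsf P)\mathsf A^{-1}\Pi=0,\qquad\mathsf{PB}(1-\Pi)=0.\tag{5}$$
Let $\partial:=z\,d/dz$, $X:=Y^{-1}\partial Y$, $\mathcal V:=Y^{-1}zVY$ and $\mathcal S:=Y^{-1}zSY$. Differentiating the two expressions for $Y$ gives
$$X=\sum_{k\ge1}\sum_{j}\big(\alpha_j^k(\mathcal V^k)_+-\beta_j^k(\mathcal S^k)_-\big),\qquad\partial\mathcal V=\mathcal V+[\mathcal V,X],\tag{6}$$
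and the last equation also holds for $\mathcal S$.

For $M$ of bandwidth at most $d$, consider its representations on $\{x^k\mid k>d\}$ as a linear combination of maps
$$x^k\mapsto x^{k+j}\prod_{l=1}^m\frac n{k+i_l},\qquad|j|,|i_l|\le d,\quad0\le m<2d.$$
Let $|M|_d$ be the infimum of the $\ell_1$ norms of the coefficients. Then $|M_\pm|_d\le|M|_d$, and
$$|MM'|_{a+b}\le|M|_a|M'|_b,\qquad|[M,M']|_{a+b}\le\tfrac{4ab}n|M|_a|M'|_b.$$
The commutator bound follows by telescoping with $\frac n{k+i+j}-\frac n{k+i}=-\frac jn\frac n{k+i+j}\frac n{k+i}$.

Let $\mathsf v(z):=\sum_{d\ge1}d\max(|\mathcal V_d|_d,|\mathcal S_d|_d)z^d$. By (6), coefficientwise,
$$\sum_dd|X_d|_dz^d\le\frac{2n\mathsf v}{(1-\mathsf v)^2},\qquad \mathsf v\le z+\frac{16\mathsf v^2}{(1-\mathsf v)^2}.$$
Induction on partial sums gives $\mathsf v(1/100)\le1/50$, so $|X_d|_d\le n100^d$. Hence $\|X_dx^k\|\le n1600^d$ for $d\le n/4$ and $k\ge n/2$.

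Now let $1\le d\le n/4$. If $k<3n/4$, the bandwidth bound gives $\mathsf P_dx^k=0$. If $k\ge3n/4$, expand $\mathsf P_dx^k$ using $\partial Y=YX$ and $\partial Y^{-1}=-XY^{-1}$. Only degrees at least $n/2$ occur. Thus $\|\mathsf P_d\|$ is at most the $d$th coefficient of $(1-1600z)^{-2n}$, and $\mathsf Q:=\sum_{d\le n/4}\mathsf P_dz^d$ has norm at most $4^n$ for $|z|\le1/3200$.

With $\mathsf Q$ in place of $\mathsf P$, the left sides of (5) are holomorphic and vanish at $z=0$ to order greater than $n/4$. Writing $f=(1-\mathsf Q(z_0))f+\mathsf Q(z_0)f$ and applying the Schwarz lemma, we obtain
$$\|f\|\le3\cdot144^n(3200z_0)^{n/4}\|f\|.$$
For a small absolute $z_0$, this contradicts $f\ne0$. ∎

We next regard $D$ as an entire function of the moments $m_k:=\frac1n\sum_jx_j^k$, $1\le k\le n$. In these variables, moving one point is a perturbation of order $1/n$. We use the norm $\|\boldsymbol m\|:=\max_k(5/R)^k|m_k|$.

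**Lemma 2.** *The function $\Phi(\boldsymbol m):=n^{-2}\log D$, with $\Phi(\boldsymbol 0)=0$, is holomorphic for $\|\boldsymbol m\|<1$ and real for real $\boldsymbol m$. For $\|\boldsymbol m\|\le1/2$, its derivatives of order at most four are multilinear forms of norm $O(1)$. Moreover,*
$$\gamma:=\frac{\partial^3\Phi}{\partial m_1^3}(\boldsymbol 0)=\frac{4n^4}{(n^2-1)(n^2-4)}\frac{\kappa}{r^3},\qquad\text{so that}\qquad\delta=\frac{\gamma\sigma^3}{6n}.$$

*Proof.* We use a power sum bound of Buckholtz [8]: if all $|m_k|\le1$, then all $|x_j|<5$. Indeed, $\prod_j(1-x_jz)$ is the degree $n$ Taylor polynomial of $\exp(-n\sum_{k\le n}m_kz^k/k)$. This function has modulus at most $2^n$ for $|z|\le1/2$. For $|z|\le1/5$, its modulus is at least $(4/5)^n$, while its Taylor tail is at most $\frac23(4/5)^n$.

By scaling and Lemma 1, $\Phi$ is holomorphic on the unit ball. It is real on real vectors because $D$ has real coefficients. The integral in (4) gives $\operatorname{Re}\Phi\le1$. The Borel–Carathéodory inequality on complex lines, followed by Cauchy's estimates, gives the derivative bounds.

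Shifting all $\alpha_j$ equally adds a multiple of $m_1$ to $\Phi$. So, to compute $\gamma$, we may assume $\sum_j\alpha_j=0$. Then $D$ has no linear term, and at $n\alpha$ we have $s_{(3)}=-s_{(2,1)}=s_{(1,1,1)}=n^4\kappa/(3r^3)$. By (4), the coefficient of $m_1^3$ in $\log D$ is
$$\frac{n^3}6\cdot\frac{n^4\kappa}{3r^3}\left(\frac1{n(n+1)(n+2)}-\frac2{n(n^2-1)}+\frac1{n(n-1)(n-2)}\right).$$
The parenthesis equals $12/(n(n^2-1)(n^2-4))$, which gives $\gamma$. ∎

### C. Support Function in Adapted Coordinates

The following theorem completes **step 1**. We write $\|F\|_w:=\int_{-1}^1|F|w\,d\tau$.

**Theorem 1.** *Let $n\ge3$ and $rt\le cn$. There exist a monic $\omega\in\mathcal P_n$ with $n$ distinct zeros in $(-1,1)$, a weight $w>0$, a kernel $K$, and a linear bijection $\boldsymbol y\mapsto P$ from $\mathbb R^n$ to $\mathcal P_{n-1}$, with the following properties.*

*(i) $h_{\mathcal Z_t}(\boldsymbol y)=\|\mathcal TP\|_w$, where*
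$$\mathcal TP(\tau):=P(\tau)+\frac{\omega(\tau)}{2\pi\iota}\oint_{|\zeta|=3}K(\tau,\zeta)\frac{P(\zeta)}{\omega(\zeta)}d\zeta.$$

*(ii) For $|\tau|,|\zeta|\le3$, $K$ is holomorphic and, for some $a_0\in[-6,6]$,*
$$K(\tau,\zeta)=\delta(\tau-\zeta)(a_0-2\tau-4\zeta)+O(\varrho).$$

*(iii) $\log(w/w(0))$ extends holomorphically to $|\tau|\le c/\sigma$, where it is $O(n)$.*

*(iv) $|P(\zeta)/\omega(\zeta)|\le2\|P\|_w/\|\omega\|_w$ for all $P\in\mathcal P_{n-1}$ and $|\zeta|=3$.*

*Proof.* Take nodes $x_1\le\dots\le x_n$ in $[-\sigma,\sigma]$, to be chosen later. Put
$$\boldsymbol e(x):=(x,\dots,x^n),\qquad\boldsymbol m:=\tfrac1n\textstyle\sum_j\boldsymbol e(x_j),\qquad W(x):=\Phi'(\boldsymbol m)[\boldsymbol e(x)].$$
Then $\|\boldsymbol m\|=O(\sigma)$, and $\boldsymbol e,\boldsymbol e',\boldsymbol e''$ have norm $O(1)$ for $|x|\le R/10$.

*The change of time.* For $|x|,|y|\le R/10$, let
$$H(x,y):=\partial_x\partial_y\log D(x,y,x_3,\dots,x_n)=\Phi''(\boldsymbol m_{xy})[\boldsymbol e'(x),\boldsymbol e'(y)]=O(1),$$
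where $\boldsymbol m_{xy}:=\boldsymbol m+(\boldsymbol e(x)+\boldsymbol e(y)-\boldsymbol e(x_1)-\boldsymbol e(x_2))/n$. Define $J(x,y):=(x-y)\exp\int_0^x\!\int_0^yH$.

Up to a constant and a factor of the form $F(x)F(y)$, the kernel $J$ is a determinant in which two columns vary. It therefore satisfies the Plücker relation
$$J(x,y)J(x',y')=J(x,x')J(y,y')-J(x,y')J(y,x').$$
Set $y'=0$ and differentiate at $x'=0$. This gives $J(x,y)=x\beta(y)-y\beta(x)$, where $\beta(x):=-\partial_yJ(x,0)=1+O(x^2)$. Hence, on a disc of absolute radius, $\phi(x):=x/\beta(x)=x+O(x^3)$ satisfies
$$H(x,y)=\partial_x\partial_y\log\phi[x,y].\tag{7}$$

For $|x|,|y|\le4\sigma$, Lemma 2 gives
$$H(x,y)=\Phi''(\boldsymbol m)[\boldsymbol e'(x),\boldsymbol e'(y)]+\frac\gamma n(x+y-x_1-x_2)+O(\sigma^2/n).$$
Integrate both variables from $y$ to $x$, and put $\boldsymbol d:=\boldsymbol e(x)-\boldsymbol e(y)$. By (7),
$$\log\frac{\phi'(x)\phi'(y)}{\phi[x,y]^2}=\Phi''(\boldsymbol m)[\boldsymbol d,\boldsymbol d]+\frac{(x-y)^2}n\big(\gamma(x+y-x_1-x_2)+O(\sigma^2)\big).$$
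Substituting this in the third order Taylor expansion of $\Phi$ yields
$$n^2\big(\Phi(\boldsymbol m+\boldsymbol d/n)-\Phi(\boldsymbol m)\big)=nW(x)-nW(y)+\log\frac{\sqrt{\phi'(x)\phi'(y)}}{\phi[x,y]}+E(x,y),\tag{8}$$
where $E$ is holomorphic and
$$E(x,y)=\frac{(x-y)^2}{6n}\Big(\gamma\,\big(3(x_1+x_2)-2x-4y\big)+O(\sigma^2)\Big).$$

Let $\tau(x)$ be the increasing affine function of $\phi(x)$ that maps $[-\sigma,\sigma]$ onto $[-1,1]$. Its inverse $x(\tau)$ is holomorphic for $|\tau|\le c/\sigma$. For $|\tau|\le3$, we have $x(\tau)=\sigma\tau+O(\sigma^3)$ and $x'(\tau)=\sigma+O(\sigma^3)$. Define
$$g(x):=\frac{e^{nW(x)}\sqrt{\phi'(x)}}{\prod_j\phi[x,x_j]},\qquad w(\tau):=g(x(\tau))x'(\tau),\qquad K(\tau,\zeta):=\frac{e^{E(x(\tau),x(\zeta))}-1}{\tau-\zeta}.$$
Property (ii) follows with $a_0=3(x_1+x_2)/\sigma$. Property (iii) holds because $W$ and $\log\phi[\cdot,\cdot]$ are $O(1)$ on discs of absolute radius.

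*The nodes.* We adapt Pinkus's proof of the Hobby–Rice theorem [9]. Given a unit vector $(b_0,\dots,b_n)$, split $[-\sigma,\sigma]$ into consecutive intervals of lengths $2\sigma b_j^2$. Take the division points as nodes, and let $\varsigma:=\operatorname{sign}b_j$ on the $j$th interval. The vector $(\int\varsigma\phi^kg\,dx)_{0\le k<n}$ is an odd continuous function on the $n$-sphere. By the Borsuk–Ulam theorem, it has a zero, which we use.

At this zero, $\varsigma$ changes sign $n$ times, since otherwise a polynomial in $\phi$ of degree below $n$ would match its sign. With $\tau_j:=\tau(x_j)$ and $\omega:=\prod_j(\tau-\tau_j)$, we obtain
$$\int_{-1}^1\operatorname{sign}(\omega)Pw\,d\tau=0\qquad\forall P\in\mathcal P_{n-1}.\tag{9}$$

*Properties (i) and (iv).* Replace $x_k$ by a variable $x$ in $\det[f_i(x_j)]$. The resulting $n$ functions form a basis of $\mathcal E$. By (8) with $y=x_k$, the $k$th is a nonzero multiple of
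$$g(x)\frac{\omega(\tau)}{\tau-\tau_k}e^{E(x,x_k)}=g(x)\,\mathcal T\Big(\frac{\omega}{\cdot-\tau_k}\Big)(\tau).$$
Thus $P\mapsto g\,\mathcal TP$ is a bijection onto $\mathcal E$, proving (i).

Finally, apply (9) to the polynomial $(P(\tau)\omega(\zeta)-\omega(\tau)P(\zeta))/(\tau-\zeta)$ to get
$$\frac{P(\zeta)}{\omega(\zeta)}\int_{-1}^1\frac{|\omega|w}{1-\tau/\zeta}d\tau=\int_{-1}^1\frac{\operatorname{sign}(\omega)Pw}{1-\tau/\zeta}d\tau.$$
For $|\zeta|=3$, the factor $(1-\tau/\zeta)^{-1}$ has real part at least $3/4$ and modulus at most $3/2$. This proves (iv). ∎

**Remark 1.** Second derivatives of the form (7) are familiar from dispersionless integrable hierarchies [10] and second order freeness [11]. Those identities suggested the change of time used here.

## III. Upper Bound

**Step 2** is now short.

**Theorem 2.** *If $n\ge3$ and $rt\le cn$, then*
$$\epsilon(\boldsymbol A,t)\le C\frac{|\kappa|t^3}{n^4}+C\frac{(rt)^4}{n^5}=O\Big(\frac{(rt)^3}{n^4}\Big).$$
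*A positive real analytic range $\mu$ achieves this bound.*

*Proof.* By Theorem 1,
$$\|\mathcal TP-P\|_w\le6\max|K|\,\|P\|_w\le C(|\delta|+\varrho)\|P\|_w.$$
By (1), $\boldsymbol y\mapsto\|P\|_w$ is the support function of a linear image of $\mathcal X_t^\mu$ with $\mu(s):=w(1-2s/t)$. Rescaling this image gives the inclusions in (2) with $\eta=O(|\delta|+\varrho)$. ∎

**Remark 2.** The volume of this enclosure exceeds that of $\mathcal Z_t$ by a factor of at most $(1+\eta)^n=1+O((rt/n)^3)$.

## IV. Lower Bound

Products of two integrator switching functions lie in $\mathcal P_{2n-2}$, which has dimension $2n-1$. So any linear family of quadratic expressions with $2n$ parameters contains a nontrivial identity for the integrator. We choose a family in which each member involves only ten switching functions. This lets us transfer the identity to $\mathcal Z_t$ without a loss depending on $n$.

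### A. Trigonometric Coordinates

We first replace $w$ by a Bernstein–Szegő weight [12]. Let $n\ge n_0$, $\tau=\cos\theta$ and $z=e^{\iota\theta}$. Rescale $w$ by a constant, and the bijection in Theorem 1 accordingly. By (iii) and Laurent expansion, we may then write $w(\cos\theta)=|e^{\Xi(z)}|^{-2}$. Here $\Xi$ has real coefficients, $\Xi(0)=0$, and $\Xi$ is holomorphic with $|\Xi|\le n$ for $|z|\le c/\sigma$.

Let $q$ and $q_*$ be the Taylor polynomials of degree $\lfloor n/4\rfloor$ of $e^\Xi$ and $e^{-\Xi}$. For $|z|\le2$, Cauchy's estimates give
$$|qe^{-\Xi}-1|+|q_*e^{\Xi}-1|\le(C\sigma)^{n/4}=O(\varrho),\qquad\Xi'=O(n\sigma).\tag{10}$$
Thus $q(0)=1$ and $q$ has no zero in $|z|\le2$. The phase $\psi(\theta):=n\theta-2\arg q(z)$ increases from $0$ to $n\pi$ on $[0,\pi]$, with $n/2\le\psi'\le2n$. For a function $F$ on $[-1,1]$, put
$$\widehat F(\theta):=\frac{F(\cos\theta)\sin\theta}{|q(z)|^2},\qquad\text{so that}\qquad\|\widehat F\|_1=(1+O(\varrho))\|F\|_w.\tag{11}$$
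All $L_p$ norms in this section are on $[0,\pi]$.

Every sine polynomial of degree at most $n/2$ equals $\widehat P$ for some $P\in\mathcal P_{n-1}$. For $j=0,1,2$, so does
$$\sin(\psi-j\theta)=\operatorname{Im}\big(z^{n-j}q(1/z)^2\big)/|q(z)|^2,$$
and in this case $P$ has degree $n-1-j$ and leading coefficient $2^{n-1-j}$.

Let $B$ be the Fejér mean of degree $\lfloor n/2\rfloor$ of $\operatorname{sign}(\sin\theta)$. In terms of the Fejér kernel $\mathcal F$, we have $\pi B(\theta)=\int_0^\theta\mathcal F-\int_{\pi-\theta}^\pi\mathcal F$. For $\theta\le\pi/2$, the first integral is at least $c\min(1,n\theta)$ and the second is $O(\theta/n)$. By symmetry,
$$c\min(1,n\sin\theta)\le B\le1\qquad\text{on }[0,\pi].\tag{12}$$

**Lemma 3.** *For $P\in\mathcal P_n$,*
$$\|\widehat P\|_\infty\le Cn\|\widehat P\|_1,\qquad|\widehat P(\theta)|\le C\|\widehat P\|_\infty B(\theta).\tag{13}$$
*For $P_1\in\mathcal P_{n-2}$, $P_2\in\mathcal P_{n-1}$ and $F:=B\widehat P_1+\widehat P_2\sin\psi$,*
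$$\|\widehat P_1\|_\infty+\|\widehat P_2\|_\infty\le C\sqrt n\,\|F\|_2.\tag{14}$$

*Proof.* Each of $\widehat P$ and $F$ is an odd or even trigonometric polynomial of degree $O(n)$, multiplied by $|qq_*|^{-2}$ or $|qq_*|^{-4}$. By (10), these multipliers lie in $[1/2,2]$ and have derivative $O(1)$. The Bernstein and Nikolskii inequalities therefore give the first part of (13), as well as
$$\|\widehat P'\|_\infty\le Cn\|\widehat P\|_\infty,\qquad\|F'\|_2\le Cn\|F\|_2.$$
Since $\widehat P$ vanishes at $0$ and $\pi$, the second part of (13) follows from (12).

Define $\theta_k$ by $\psi(\theta_k)=k\pi$ for $1\le k<n$. Together with $0$ and $\pi$, these points have gaps of order $1/n$. Thus $B(\theta_k)\ge c$, and
$$\sum_k\widehat P_1(\theta_k)^2\le C\sum_kF(\theta_k)^2\le C\big(n\|F\|_2^2+\|F\|_2\|F'\|_2\big)\le Cn\|F\|_2^2.$$
Lagrange interpolation of $P_1$ at the points $\cos\theta_k$ gives
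$$\widehat P_1(\theta)=\sum_k\pm\widehat P_1(\theta_k)\frac{\sin\psi(\theta)\,\sin\theta_k}{\psi'(\theta_k)(\cos\theta-\cos\theta_k)}.$$
As $|\cos\theta-\cos\theta_k|\ge|\theta-\theta_k|\sin(\theta_k)/\pi$, the $k$th fraction is $O(1/(1+n|\theta-\theta_k|))$. The Cauchy–Schwarz inequality gives the bound (14) for $\widehat P_1$, and hence also for $\widehat P_2\sin\psi$, since $\|F\|_\infty^2\le C\|F\|_2^2+2\|F\|_2\|F'\|_2\le Cn\|F\|_2^2$.

Finally, $|\widehat P_2|\ge\|\widehat P_2\|_\infty/2$ on some interval of length $c/n$. On that interval $\max|\sin\psi|\ge c$, which gives the bound for $\widehat P_2$. ∎

The next lemma provides a test function that annihilates degree $2n-2$ and detects degree $2n-1$.

**Lemma 4.** *There is a fixed even $C^{12}$ function $\Lambda$ on $\mathbb R^{10}\setminus\{\boldsymbol 0\}$, positively homogeneous of degree $-1$, with the following property. Suppose that $|\boldsymbol\chi(\theta)|^2\le10$ and*
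$$(\chi_1,\chi_2,\chi_3,\chi_4)=(\sin\theta,\ \sin\theta\cos\theta,\ \sin\psi,\ \sin(\psi-\theta)).\tag{15}$$
*Then $\Lambda(\boldsymbol\chi(\theta))=O(1)$ on $(0,\pi)$. If $P\in\mathcal P_{2n-1}$ has coefficient $p$ at $\tau^{2n-1}$, then*
$$\int_0^\pi\frac{P(\cos\theta)\sin^2\theta}{|q|^4}\Lambda(\boldsymbol\chi(\theta))\,d\theta=-\frac{\pi p}{2^{2n+1}}.\tag{16}$$

*Proof.* Let
$$\Lambda_0(\theta):=\operatorname{Re}\big(ze^{2\iota\psi}(1-z^2)^{80}\big)=4^{40}\sin^{80}\theta\,\cos(2\psi+81\theta).$$
We have $e^{2\iota\psi}/|q|^4=z^{2n}/q^4$. So the integral (16), with $\Lambda_0$ in place of $\Lambda$, is $\pi$ times the mean over the unit circle of
$$P(\tau)(1-\tau^2)z^{2n+1}(1-z^2)^{80}/q(z)^4,\qquad\tau=(z+z^{-1})/2.$$
This function is holomorphic in the disc, with value $-p/2^{2n+1}$ at $0$.

It remains to express $\Lambda_0$ through $\boldsymbol\chi$. On the curve, $\tau=\chi_2/\chi_1$, $\chi_1^2=1-\tau^2$ and $\cos\psi\sin\theta=\tau\chi_3-\chi_4$. The addition formula thus gives
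$$\Lambda_0=(1-\tau^2)^{40}L(\tau,\chi_3/\chi_1,\chi_4/\chi_1),$$
where $L$ is a fixed polynomial of degree two in its last two arguments jointly. Take a smooth $\vartheta$ equal to $1$ on $(-\infty,10]$ and to $0$ on $[11,\infty)$. For general $\boldsymbol\chi$, put $\tau:=\chi_2/\chi_1$ and
$$\Lambda(\boldsymbol\chi):=\frac{\max(1-\tau^2,0)^{81/2}}{|\chi_1|}\,L\Big(\tau,\frac{\chi_3}{\chi_1},\frac{\chi_4}{\chi_1}\Big)\,\vartheta\Big(\frac{(1-\tau^2)|\boldsymbol\chi|^2}{\chi_1^2}\Big),$$
with $\Lambda:=0$ when $\chi_1=0$. This agrees with $\Lambda_0$ on the curve.

On the unit sphere, $\Lambda$ is $\chi_1^{80}L$ times a $C^{40}$ function of $(\chi_1^2-\chi_2^2)/\chi_1^4$ supported in $[0,11]$. Its derivatives of order $k\le12$ are therefore $O(|\chi_1|^{78-5k})$, so $\Lambda$ is $C^{12}$ across $\chi_1=0$. ∎

### B. Obstruction for Arbitrary Input Range

We now carry out **step 3**.

**Theorem 3.** *If $n\ge n_0$ and $rt\le cn$, then*
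$$\epsilon(\boldsymbol A,t)\ge c\frac{|\kappa|t^3}{n^4}-C\frac{(rt)^4}{n^5}.$$

*Proof.* Let $\mu,\boldsymbol N,\eta$ be admissible in (2), and put $\eta':=\eta+\varrho$. We must show that $\eta'\ge c|\delta|$. We may assume $\eta'\le|\delta|$, so that $K=O(|\delta|)$.

*An identity for the integrator.* Define $P_0\in\mathcal P_{n-3}$ by $\widehat P_0=\sin(\psi-2\theta)$. For $(a,P_1,P_2)\in\mathbb R\times\mathcal P_{n-2}\times\mathcal P_{n-1}$, complete (15) to a curve in $\mathbb R^{10}$ by
$$(\chi_5,\dots,\chi_{10}):=(B,\ \widehat P_0,\ \widehat P_0\cos\theta,\ \widehat P_0\cos^2\theta,\ \widehat P_1,\ \widehat P_2).$$
Consider the quadratic form
$$Q(\boldsymbol\chi):=a(\chi_6\chi_8-\chi_7^2)+\chi_5\chi_9+\chi_3\chi_{10}.$$
Each $\chi_i$ equals $\widehat{P_{(i)}}$ for some $P_{(i)}\in\mathcal P_{n-1}$. Let $\boldsymbol y_i$ correspond to $P_{(i)}$ under Theorem 1. The LTI system and the integrator give two further curves,
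$$\chi_i^*(\theta):=\widehat{\mathcal TP_{(i)}}(\theta),\qquad\chi_i^{\rm int}(s):=\langle\boldsymbol y_i,\boldsymbol N\boldsymbol\xi(t-s)\rangle.$$
The map $(a,P_1,P_2)\mapsto Q(\boldsymbol\chi^{\rm int}(\cdot))$ is linear, from a space of dimension $2n$ into $\mathcal P_{2n-2}$. Choose a triple in its kernel with
$$a\ge0,\qquad\max\big(a,\|\widehat P_1\|_\infty,\|\widehat P_2\|_\infty\big)=1.$$
Then $|\boldsymbol\chi|^2\le10$ and $Q(\boldsymbol\chi^{\rm int})\equiv0$. Also $Q(\boldsymbol\chi(\theta))=F(\theta)$, with $F$ as in Lemma 3.

Let $\boldsymbol\Delta:=\boldsymbol\chi^*-\boldsymbol\chi$. Theorem 1 and (11) give $|\Delta_i|\le C|\delta|\,\|\chi_i\|_1|\widehat\omega|/\|\widehat\omega\|_1$. Using (13), $B\le|\boldsymbol\chi|$ and $n|\delta|=O(\sigma^3)$, we get
$$\|\Delta_i\|_1\le C|\delta|\,\|\chi_i\|_1,\qquad|\boldsymbol\Delta(\theta)|\le C\sigma^3|\boldsymbol\chi(\theta)|.\tag{17}$$

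*Transfer to the LTI system.* By (1), (2) and (11), every unit vector $\boldsymbol o\in\mathbb R^{10}$ satisfies
$$\int_0^\pi|\langle\boldsymbol o,\boldsymbol\chi^*\rangle|\,d\theta-\int_0^t\mu\,|\langle\boldsymbol o,\boldsymbol\chi^{\rm int}\rangle|\,ds=O(\eta').\tag{18}$$
We use the inversion theorem for the cosine transform [13, Sec. 3.5]. Every even $C^{12}$ function $G$ on $\mathbb S^9$ equals $\int_{\mathbb S^9}|\langle\boldsymbol o,\cdot\rangle|\,g_G(\boldsymbol o)\,d\boldsymbol o$ for a unique even continuous $g_G$. By the closed graph theorem, $\|g_G\|_\infty\le C\|G\|_{C^{12}}$.

Apply this to
$$G_1(\boldsymbol\chi):=Q(\boldsymbol\chi)^2/|\boldsymbol\chi|^3,\qquad G_2(\boldsymbol\chi):=Q(\boldsymbol\chi)\Lambda(\boldsymbol\chi).$$
Both are even and positively homogeneous of degree one, and have $C^{12}$ norm $O(1)$ on the sphere. Both vanish on $\boldsymbol\chi^{\rm int}$. Integrating (18) against $g_{G_j}$ yields
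$$\int_0^\pi G_j(\boldsymbol\chi^*)\,d\theta=O(\eta'),\qquad j=1,2.\tag{19}$$

*The first test forces $a=1$.* The function $G_1$ has Lipschitz constant $O(1)$. By (17) and (19),
$$\|F\|_2^2\le C\int_0^\pi G_1(\boldsymbol\chi)\,d\theta\le C|\delta|\le C\sigma^3/n.$$
Lemma 3 then gives
$$\|\chi_9\|_\infty+\|\chi_{10}\|_\infty\le C\sigma^{3/2},\qquad|F|\le C\sigma^{3/2}|\boldsymbol\chi|^2.\tag{20}$$
Since $\sigma$ is small, our normalization forces $a=1$.

*The second test detects $\delta$.* By (17) and homogeneity,
$$G_2(\boldsymbol\chi^*)=F\Lambda+\Lambda\langle\nabla Q,\boldsymbol\Delta\rangle+F\langle\nabla\Lambda,\boldsymbol\Delta\rangle+O(\sigma^3|\boldsymbol\Delta|),$$
where $\Lambda$ and the gradients are evaluated at $\boldsymbol\chi$. The first term integrates to zero by (16). The third is $O(\sigma^{3/2}|\boldsymbol\Delta|)$, by (20) and $|\nabla\Lambda|\le C|\boldsymbol\chi|^{-2}$. In the second term, the part coming from $\chi_5\chi_9+\chi_3\chi_{10}$ has integral $O(\sigma^{3/2}|\delta|)$, by (17) and (20). Hence
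$$\int_0^\pi G_2(\boldsymbol\chi^*)\,d\theta=\int_0^\pi\Lambda\widehat P_0\,(\Delta_8-2\tau\Delta_7+\tau^2\Delta_6)\,d\theta+O(\sigma^{3/2}|\delta|).\tag{21}$$

By the definition of $\mathcal T$,
$$\Delta_8-2\tau\Delta_7+\tau^2\Delta_6=\frac{\widehat\omega}{2\pi\iota}\oint_{|\zeta|=3}K(\tau,\zeta)(\tau-\zeta)^2\frac{P_0(\zeta)}{\omega(\zeta)}d\zeta.$$
By Theorem 1(ii) and (iv), replacing $K$ by its main term changes (21) by $O(\varrho)$. At infinity, $P_0(\zeta)/\omega(\zeta)=2^{n-3}\zeta^{-3}+\cdots$. So only those monomials of $(\tau-\zeta)^3(a_0-2\tau-4\zeta)$ that have degree at least two in $\zeta$ contribute. They have degree at most two in $\tau$, and the coefficient of $\tau^2\zeta^2$ is $6$.

The integral on the right of (21) thus takes the form (16), with
$$P=P_0\,\omega\cdot\big(6\delta\,2^{n-3}\tau^2+\text{lower order terms}\big),\qquad p=6\delta\,4^{n-3}.$$
Its value is $-3\pi\delta/64$. Combining this with (19) gives
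$$\tfrac{3\pi}{64}|\delta|\le C\eta'+C\sigma^{3/2}|\delta|.$$
For small $\sigma$, we conclude that $\eta'\ge c|\delta|$. ∎

**Example 2.** Let $\lambda_j=-r(j/n)^2$, as in an $n$-mode truncation of the heat equation. Then $\kappa/r^3\to-16/945$ as $n\to\infty$. For $n\ge n_0$ and $rt\le cn$, after adjusting these constants, Theorem 3 gives $\epsilon\ge c(rt)^3/n^4$. So in this regime no input range and linear map are exact, although the eigenvalues are real, stable and distinct.

Theorem 2 and Example 2 have the following consequence.

**Corollary 4.** *Let $n\ge n_0$ and $0<rt\le cn$. Over all controllable single-input systems with $n$ states and spectral radius at most $r$,*
$$c\,\frac{(rt)^3}{n^4}\le\sup_{\boldsymbol A}\epsilon(\boldsymbol A,t)\le C\,\frac{(rt)^3}{n^4}.$$

## V. Longer Horizons

We finally show that the condition $rt\le cn$ in Theorem 2 can be relaxed by at most a constant factor.

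**Theorem 5.** *For every even $n\ge n_0$, there is a controllable single-input system with $rt\le4\pi n$ and $1+\epsilon(\boldsymbol A,t)\ge c\sqrt n/\log n$.*

*Proof.* By [14, Thm. 3], any $n$ orthonormal functions bounded by one contain $n/2$ functions on whose complex span $\|F\|_2\le C\log n\,\|F\|_1$. Apply this to $e^{\iota ks}$, $n<k\le2n$, on $[0,2\pi]$ with normalized measure. Let $\boldsymbol A$ have eigenvalues $\pm\iota k$ for the selected $k$, and let $t=2\pi$.

The switching functions are the real parts of the functions $F$ in this span. Convolution with a modulated de la Vallée Poussin kernel recovers $F/2$ from $\operatorname{Re}F$, so $\|F\|_1\le C\|\operatorname{Re}F\|_1$. Therefore $h_{\mathcal Z_t}$ is within a factor $C\log n$ of a Euclidean norm.

Now suppose that the norm $\int_0^t|P|\mu\,ds$ on $\mathcal P_{n-1}$ is within a factor $d$ of a Euclidean norm. By approximation, we may assume $\mu>0$. As in (9), there is a sign function with exactly $n$ sign changes $s_1<\dots<s_n$ that is $\mu$-orthogonal to $\mathcal P_{n-1}$.

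For $1\le k<n$, let $P_k$ be $\prod_{j\ne k,k+1}(s-s_j)$, scaled to have norm one. Its product with the sign function has one sign on $(s_k,s_{k+1})$ and the opposite sign elsewhere. So this interval carries exactly half of its norm. Averaging over independent signs gives
$$\frac{n-1}2\le\int_0^t\max_k|P_k|\,\mu\,ds\le\mathbb E\int_0^t\Big|\sum_k\pm P_k\Big|\mu\,ds\le d\sqrt{n-1}.$$
Hence $d\ge\sqrt{n-1}/2$ for every $\mu$, and the claim follows from (2). ∎

## VI. Concluding Remarks

For large $n$ and $rt\le cn$, an integrator reach set of the same order represents a controllable single-input LTI reach set with best worst-case error of order $(rt)^3/n^4$. Thus the representation proposed in [3] cannot be made exact in general, but a suitable range and linear map make it asymptotically exact in this regime.

We have not optimized the constants, and the nodes that define the range come from an existence argument rather than an algorithm. When $\kappa=0$, our results give only the upper bound $C(rt)^4/n^5$. Its sharpness, and the multi-input case, remain open.
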